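# Energy and Chaos in Self-Attention Neural Networks with Tied Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention networks with 1-bit tokens and weights have been analyzed as asymmetric Hopfield networks, and simulations of their mean-field equations show chaos. We ask whether the asymmetry is needed. We tie the query, key, value and output matrices, remove the external positional signal, and allow a linear recency bias of slope $\lambda\ge0$. Let $\beta$ be the inverse temperature, $\gamma$ the attention sharpness and $L$ the length of the context window. We derive an energy balance in which energy can enter only when a token leaves the window. For all tied weights, every mean-field trajectory converges if no token ever leaves, or if $\gamma/\beta<\lambda L/\log2$. Greedy decoding reaches a fixed point for every finite window. In contrast, for each finite $L\ge2$, specially constructed tied networks with many features approximate any smooth map on a compact set, one iteration every $2L+2$ tokens. Some are provably chaotic on an open set of prompts as soon as $\gamma/\beta\ge C(\lambda L+\log L)$, with $C$ an absolute constant. For fixed $\lambda>0$, the smallest ratio $\gamma/\beta$ at which a tied network can fail to converge is therefore of order $L$.

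## 1 Introduction

A transformer generates text by reading its own previous outputs, so even a single attention layer defines a dynamical system. Poc-López and Aguilera [1] derived its mean-field equations for 1-bit tokens and weights by treating attention as a Hopfield network with asymmetric couplings. With a window of four tokens, they found numerically periodic, quasi-periodic and chaotic regimes. Their network has four different weight matrices and a periodic positional signal. It is natural to expect that, once the matrices are made equal and the signal is removed, it will relax to equilibrium like a symmetric Hopfield network [2].

Earlier work supports this expectation. Attention over fixed stored patterns descends an energy, although this energy changes whenever a pattern is added [3]. Symmetric attention is a gradient flow in depth [4], and periodic orbits and numerical chaos appear when the symmetry is dropped [5]. Symmetric networks that average uniformly over a window have Lyapunov functions [6, 7]. For autoregressive generation, Jones [8] observed chaos in pretrained models fed their expected next embedding, and noted that with tied embeddings and the transformer removed the loop descends an energy. Blumer et al. [9] proved that the empirical statistics of sampled generation with a growing context converge above a weight-dependent temperature, and can fail to converge below it. These results do not decide what tied softmax attention does when its stored patterns are its own outputs.

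Here, we show that the answer depends on how the network forgets. If the context grows forever, with or without exponential discounting, the tied mean-field equations have an energy and converge at every temperature. If tokens are evicted from a window, even a window of length two, suitable tied weights reproduce arbitrary smooth dynamics. With a recency bias, we locate the boundary between these behaviors up to a constant factor for long windows. To our knowledge, this also gives the first proof of chaos for the equations of [1], with tied or untied weights.

Section 2 defines the model and Section 3 derives its energy balance. Section 4 presents the convergent and chaotic regimes. The longer proofs are in the appendices.

## 2 Hopfield networks and tied attention

Let $W\in\{\pm1\}^{N\times M}$ have rows $\xi_i$, and let $\langle\cdot\rangle_i$ denote the average over rows. A token is described by its $M$ overlaps, which lie in
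$$\mathcal Z=\{\langle \xi_i x_i\rangle_i : x\in[-1,1]^N\}.$$
We work in the linear span of the rows. Define
$$\varphi(h)=\langle\log\cosh(\xi_i\cdot h)\rangle_i,\qquad I(m)=\sup_h\,\{h\cdot m-\varphi(h)\}.$$
Since $\varphi(0)=0$ and $\log\cosh u\ge|u|-\log2$, we have $0\le I\le\log 2$ on $\mathcal Z$. If bits are sampled independently with means $\tanh(\xi_i\cdot h)$, their mean overlap is $m=\nabla\varphi(h)$ and their entropy per bit is $\log2-I(m)$. The Hopfield free energy is
$$F(m)=I(m)/\beta-|m|^2/2,$$
and its critical points solve $m=\nabla\varphi(\beta m)$.

### 2.1 Tied attention-output layer

Setting $W^q=W^k=W^v=W^o=W$ in the mean-field equations of [1], without the positional signal, gives
$$m_{t+1}=\nabla\varphi(\beta A_t),\qquad A_t=\sum_{u\in\mathcal C_t}a_{t,u}m_u,\qquad a_{t,u}\propto e^{\gamma\, m_t\cdot m_u-\lambda(t-u)}. \tag{1}$$
The weights $a_{t,u}$ sum to one. The context $\mathcal C_t$ consists of the last $L$ times up to $t$, or of all of them if $L=\infty$ or fewer than $L$ are available. A *prompt* is a finite initial sequence in $\mathcal Z$.

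We take $0<\beta,\gamma<\infty$. The slope $\lambda\ge0$ is an optional ALiBi recency bias [10], and the model of [1] has $\lambda=0$. Duplicating every column of $W$ is equivalent to doubling both $\beta$ and $\gamma$, so a natural control parameter is
$$\alpha=\gamma/\beta .$$

## 3 Energy balance of tied attention layers

We introduce a symmetric kernel and an associated discrepancy,
$$G(m,m')=e^{\gamma\, m\cdot m'-\alpha I(m)-\alpha I(m')},\qquad D(m,m')=G(m,m)+G(m',m')-2G(m,m').$$
With $g=e^{-\gamma F}$, completing the square gives
$$D(m,m')=\big(g(m)-g(m')\big)^2+2g(m)g(m')\big(1-e^{-\gamma|m-m'|^2/2}\big). \tag{2}$$
Thus $D>0$ unless $m=m'$.

The key step is to weight each stored token according to its entropy. Put
$$w_u=e^{\alpha I(m_u)}\in[1,2^\alpha],\qquad Z_t=\sum_{u\in\mathcal C_t}e^{-\lambda(t-u)}w_u,\qquad \nu_t=\frac1{Z_t}\sum_{u\in\mathcal C_t}e^{-\lambda(t-u)}w_u\,\delta_{m_u}.$$
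The energy of a query $m$ and a context $\nu$ is
$$\mathcal E(m,\nu)=V(m,\nu)-G(m,m),\qquad V(m,\nu)=\int D(m,m')\,d\nu(m').$$
Penalizing the distance from the present state to its history is a classical device for delay equations [11]. Lyapunov functions built from a symmetric kernel also appear for self-interacting diffusions [12].

Let $\omega_t=e^{-\lambda L}w_{t+1-L}$ if a token is evicted in the step $t\to t+1$, and let $\omega_t=0$ otherwise.

**Lemma 1 (Energy balance).** *Along every trajectory of (1),*
$$\mathcal E(m_{t+1},\nu_t)\le\mathcal E(m_t,\nu_t), \tag{3}$$
$$\mathcal E(m_{t+1},\nu_{t+1})=\mathcal E(m_{t+1},\nu_t)-\frac{w_{t+1}-\omega_t}{Z_{t+1}}\,V(m_{t+1},\nu_t)-\frac{\omega_t}{Z_{t+1}}\,D(m_{t+1},m_{t+1-L}). \tag{4}$$
*The last term is absent if nothing is evicted.*

*Proof.* The energy depends on $m$ only through $-2\int G(m,\cdot)\,d\nu$, and
$$\int G(m,\cdot)\,d\nu_t=Z_t^{-1}e^{-\alpha I(m)}\sum_{u\in\mathcal C_t}e^{\gamma\, m\cdot m_u-\lambda(t-u)}.$$
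Write $\Delta=m_{t+1}-m_t$ and $\Delta I=I(m_{t+1})-I(m_t)$. The ratio of this integral at $m_{t+1}$ to its value at $m_t$ is
$$e^{-\alpha\Delta I}\sum_u a_{t,u}e^{\gamma\Delta\cdot m_u}\ \ge\ e^{\alpha(\beta\Delta\cdot A_t-\Delta I)}\ \ge\ 1. \tag{5}$$
The first inequality is Jensen's. The second holds because $m_{t+1}$ maximizes $\beta A_t\cdot m-I(m)$. This proves (3), by the argument of the concave-convex procedure [3, 13].

Since $D(m_{t+1},m_{t+1})=0$, we also have
$$Z_{t+1}V(m_{t+1},\nu_{t+1})=e^{-\lambda}Z_tV(m_{t+1},\nu_t)-\omega_tD(m_{t+1},m_{t+1-L}).$$
Substituting $e^{-\lambda}Z_t=Z_{t+1}-w_{t+1}+\omega_t$ gives (4). ∎

The energy can therefore increase only if $\omega_t>w_{t+1}$. In words, a token must be evicted, and its replacement must have an entropy per bit that is higher by more than $\lambda L/\alpha$.

## 4 Results

### 4.1 Convergence to equilibrium

Entropies per bit differ by at most $\log2$. This gives a convergence criterion that does not involve the weights or the number of features.

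**Theorem 2.** *Suppose that $L=\infty$, or that $\gamma/\beta<\lambda L/\log 2$. For every $W$ and every prompt, the trajectory of (1) converges to a solution of $m=\nabla\varphi(\beta m)$.*

The proof is in Appendix A. It does not require isolated fixed points.

At zero temperature the entropies drop out of the balance, and no recency bias is needed. Greedy decoding replaces the first equation of (1) by $m_{t+1}=\langle\xi_i\operatorname{sgn}(\xi_i\cdot A_t)\rangle_i$, with any value in $\{-1,0,1\}$ at ties. This equation is exact at finite $N$.

**Proposition 3.** *For every $W$, finite $L$, $\lambda\ge0$ and $\gamma\in(0,\infty)$, greedy decoding makes $m_t$ eventually constant.*

*Proof.* Set $\alpha=0$ in Section 3, so that $w_u=1$ and $g(m)=e^{\gamma|m|^2/2}$. The exponent in the middle of (5) becomes $\gamma\Delta\cdot A_t$. It is nonnegative because $m_{t+1}$ maximizes $A_t\cdot m$ on $\mathcal Z$. Lemma 1 therefore holds, and $\omega_t\le w_{t+1}$.

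The energy is nonincreasing and takes finitely many values, so it is eventually constant. From then on, (4) gives $m_{t+1}=m_{t+1-L}$, and equality in (5) gives $\Delta\cdot m_u=0$ for all $u\in\mathcal C_t$. Taking $u=t$ and $u=t+1-L$ yields $|\Delta|^2=0$. ∎

### 4.2 Nonequilibrium dynamics from eviction

We now show that the source term in (4) can sustain arbitrary dynamics. Fix a finite $L\ge2$ and put $P=2L+2$. Let $K\subset\mathbb R^d$ be compact, and let $f$ be a smooth map from a neighborhood of $K$ to $\mathbb R^d$. Here and in Appendices B–D, we use maximum norms and the operator norms they induce.

We say that a recurrence of order $L$ **$\delta$-simulates** $f$ if its space of windows has affine coordinates $(z,v)$ with two properties:

- The coordinate $z\in\mathbb R^d$ depends only on the newest token.
- On $K\times\{|v|\le1\}$, the map that advances the window by $P$ steps is at $C^1$ distance less than $\delta$ from $(z,v)\mapsto(f(z),0)$.

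**Theorem 4.** *For every $f$, $K$ and $\delta>0$ there is a constant $C$ with the following property. For every finite $L\ge2$, every $\lambda\ge0$ and every $\alpha\ge C(\lambda L+\log L)$, there are $N$, $M$, a matrix $W\in\{\pm1\}^{N\times M}$ and parameters with $\gamma/\beta=\alpha$ such that (1) $\delta$-simulates $f$.*

The construction, in Appendices B and C, starts with a clock. A low-entropy token attracts attention for as long as it stays in the window, and its descendants have higher entropy. A tie in the attention scores splits the descendants into two lines that evolve differently. Once their ancestors have been evicted, attention averages the ends of the two lines, and this average regenerates the first token.

The clock switches further groups of neurons on and off, so that symmetric couplings transmit information in one direction only. Šíma and Orponen [14] used a clock for this purpose in continuous-time Hopfield networks. Their clock consumes energy and eventually stops, whereas ours is recharged by eviction.

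### 4.3 Chaos and the critical ratio

**Corollary 5.** *There is an absolute constant $C$ such that, for every finite $L\ge2$, $\lambda\ge0$ and $\alpha\ge C(\lambda L+\log L)$, some tied network with $\gamma/\beta=\alpha$ has the following properties. Its topological entropy is at least $(\log2)/P$. On a nonempty open set of prompts of length $L$, every trajectory has largest Lyapunov exponent at least $(\log 2)/P$.*

The proof is in Appendix D. By Theorem 2, the same network converges from every prompt if eviction is switched off.

Let $\alpha_c(\lambda,L)$ be the infimum of $\gamma/\beta$ over all tied networks that have a nonconvergent trajectory. By the variational principle, positive topological entropy forces such a trajectory. Theorem 2 and Corollary 5 therefore give, for all finite $L\ge2$,
$$\frac{\lambda L}{\log2}\ \le\ \alpha_c(\lambda,L)\ \le\ C(\lambda L+\log L). \tag{6}$$
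The two sides agree up to an absolute factor whenever $\lambda L\ge\log L$.

## 5 Conclusion

In the mean-field theory of self-attention, tying the weights does not guarantee equilibrium. The tied network relaxes when it keeps its whole context, when it decodes greedily with a finite window, or when its recency bias is strong enough. Eviction at positive temperature can instead drive it indefinitely, and can make it approximate any smooth map. The energy balance identifies the mechanism: confident tokens leave the window and are replaced by less confident ones.

Our chaotic networks are constructed, with many features and very unequal neuron populations. We make no claim about random or trained weights. Theorem 2 concerns the mean-field equations, and not the infinite-time behavior of a finite sampled network. Finally, the lower bound in (6) vanishes at $\lambda=0$, and we do not know whether $\alpha_c(0,L)$ is positive.

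## References

[1] Á. Poc-López and M. Aguilera. Dynamical mean-field theory of self-attention neural networks. arXiv:2406.07247, 2024.

[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.

[3] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[4] B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. *Bull. AMS* 62, 2025.

[5] J. D. Mireles James. From low-dimensional chaos to high-dimensional dynamics in self-attention systems. arXiv:2611.29951, 2026.

[6] C. M. Marcus and R. M. Westervelt. Stability and convergence of analog neural networks with multiple-time-step parallel dynamics. *Phys. Rev. A* 42, 2410, 1990.

[7] A. V. M. Herz. Global analysis of parallel analog networks with retarded feedback. *Phys. Rev. A* 44, 1415, 1991.

[8] T. D. Jones. Chaos and bifurcations in continuous language-model feedback. arXiv:2610.31692, 2026.

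[9] K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian and A. Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

[10] O. Press, N. A. Smith and M. Lewis. Train short, test long: attention with linear biases enables input length extrapolation. *ICLR*, 2022.

[11] J. J. Levin and J. A. Nohel. On a nonlinear delay equation. *J. Math. Anal. Appl.* 8, 1964.

[12] M. Benaïm and O. Raimond. Self-interacting diffusions III: symmetric interactions. *Ann. Probab.* 33, 2005.

[13] A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Comput.* 15, 2003.

[14] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.* 15, 2003.

[15] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

[16] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

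## A Appendix. Proof of convergence.

We prove Theorem 2. The positive constants $c,C$ may depend on the network and the prompt, but not on $t$.

**Dissipation.** The Hessian of $\varphi$ is positive definite on the row space, so $\nabla\varphi$ is an analytic diffeomorphism onto an open set. On that set $I$ is analytic and $\nabla I=(\nabla\varphi)^{-1}$.

All generated tokens lie in the compact subset $B=\nabla\varphi(\beta\mathcal Z)$. Hence $F$ is Lipschitz on the union of $B$ and the finite prompt. By (2), $D(m,m')\asymp|m-m'|^2$ on this union. Setting
$$\varrho_t^2=\int|m-m_{t+1}|^2\,d\nu_t(m),\qquad \zeta_t=\frac{w_{t+1}-\omega_t}{Z_{t+1}},$$
we obtain $V(m_{t+1},\nu_t)\asymp\varrho_t^2$.

If $\lambda>0$, then $Z_t$ is bounded and the hypothesis gives $\zeta_t\ge c$. If $\lambda=0$, then $L=\infty$ and $\zeta_t\asymp1/t$. By Lemma 1, the bounded sequence $\mathcal E(m_{t+1},\nu_t)$ decreases to a limit $\mathcal E_\infty$. Its excess $e_t\ge0$ over this limit satisfies
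$$e_t-e_{t+1}\ge c\,\zeta_t\varrho_t^2. \tag{7}$$

**Finite length.** Put $\psi(m)=-e^{-2\gamma F(m)}-\mathcal E_\infty$, so that $e_t=\psi(m_{t+1})+V(m_{t+1},\nu_t)$. The attention weights are at most a constant times the weights of $\nu_t$. Therefore
$$|\nabla F(m_{t+1})|=|A_t-m_{t+1}|\le C\varrho_t, \tag{8}$$
and $|\nabla\psi(m_{t+1})|\le C\varrho_t$.

The Łojasiewicz inequality (see [15]) states that, near any zero of a real-analytic function $\psi$, we have $|\psi|^\vartheta\le C|\nabla\psi|$ for some $\vartheta\in[1/2,1)$. By compactness, one such inequality holds on $\{m\in B:|\psi(m)|<\varepsilon\}$ for some $\varepsilon>0$.

Take $t$ so large that $e_t<\varepsilon$. If $|\psi(m_{t+1})|<\varepsilon$, then $e_t^\vartheta\le|\psi|^\vartheta+V^\vartheta\le C\varrho_t$. Otherwise $\psi(m_{t+1})\le-\varepsilon$, so $V\ge\varepsilon$, and the same bound holds because $\varrho_t\ge c$. Concavity and (7) now give
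$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}(e_t-e_{t+1})\ge c\,\zeta_t\varrho_t .$$
If $e_t=0$, then $\varrho_t=0$ by (7), and the outer inequality is trivial. Thus $\sum_t\zeta_t\varrho_t<\infty$.

**Convergence.** If $\lambda>0$, then $\nu_t$ gives mass at least $c$ to $m_t$, so $|m_{t+1}-m_t|\le C\varrho_t$. These increments are summable, and (8) shows that the limit is a fixed point.

If $\lambda=0$, then $\nu_{t+1}=(1-\zeta_t)\nu_t+\zeta_t\delta_{m_{t+1}}$. The 1-Wasserstein distance from $\nu_t$ to $\nu_{t+1}$ is at most $\zeta_t\varrho_t$, so $\nu_t$ converges. Since $\sum\zeta_t=\infty$, we have $\liminf\varrho_t=0$, and the limit is a point mass $\delta_{m^*}$.

The comparison of weights then gives $A_t\to m^*$, and hence $m_t\to\nabla\varphi(\beta m^*)$. The measures $\nu_t$ average this convergent sequence with diverging total weight, so its limit equals $m^*$. ∎

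## B Appendix. From neuron populations to 1-bit weights.

A *population network* has tokens $X\in\mathbb R^n$, weights $p_i>0$ and a potential $U(X)=\frac12X^\top QX+h\cdot X$, where $Q$ is symmetric and positive definite. Its update is
$$X_{t+1,i}=\tanh\big(\partial_iU(\bar X_t)/p_i\big).$$
Here $\bar X_t$ is the softmax average of the window with scores
$$\frac{\alpha}{\sum_ip_i}\,\nabla U(X_t)\cdot X_u-\lambda(t-u).$$
Terms independent of $u$ can be dropped from the scores. In particular, we may compute the scores in any affine coordinates.

**Lemma 6.** *If a population network $\delta$-simulates $f$, then so does a network (1) with the same $L$ and $\lambda$, and with $\gamma/\beta=\alpha$.*

*Proof.* Simulation persists under $C^1$-small changes of the update on a sufficiently large bounded box. It also persists if we first add coordinates that have no influence and are reset to zero at each step. Indeed, they can be included in $v$, and $P\ge L$ steps clear them from the window. In maximum norms, the permitted change does not depend on how many coordinates are added.

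*Removing the bias.* Add a neuron $X_*$ of weight $1/b$, and use the potential
$$\tfrac12X^\top QX+X_*\,h\cdot X+\tfrac b2X_*^2 .$$
It is positive definite for large $b$. In the coordinate $X_*=1-r/b^2$, the new update is
$$r_{t+1}=b^2\big(1-\tanh(b^2-\bar r_t+b\,h\cdot\bar X_t)\big).$$
As $b\to\infty$, this tends to zero in $C^1$ on bounded sets. The other fields and the scores change by $O(1/b)$, up to terms of the scores that are independent of $u$. We may therefore assume $h=0$.

*Choosing binary rows.* Multiplying $U$ and $p$ by a common factor changes nothing, so assume $\sum p_i=1$. Put $\Gamma_{ij}=Q_{ij}/(p_ip_j)$. After a small perturbation, the $p_i$ are rational and $\Gamma=\sum_{l=1}^n g^l(g^l)^\top$ with rational vectors $g^l$. Choose an integer $b>\max|g^l_i|$, and put $\Omega=nb^2>\max_i\Gamma_{ii}$.

Fix a large integer $R$. Draw $l$ uniformly from $\{1,\dots,n\}$. Then draw independent signs indexed by $(i,a)$, for $i\le n$ and $a\le R$, with means $g^l_i/b$. This law has rational probabilities, so it is the empirical law of a finite list of $M$ sign vectors. Using these vectors as columns gives rows $\xi_{ia}\in\{\pm1\}^M$. With $\beta=\Omega/M$,
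$$\beta\,\xi_{ia}\cdot\xi_{ja'}=\Gamma_{ij}+(\Omega-\Gamma_{ii})\mathbf 1_{(i,a)=(j,a')}.$$
This Gram matrix is positive definite, so the rows are linearly independent. Let a fraction $p_i/R$ of the rows of $W$ equal $\xi_{ia}$, and put $\gamma=\alpha\beta$.

Write $m=\sum_{i,a}(p_i/R)X_{ia}\xi_{ia}$ and $Y_i=R^{-1}\sum_aX_{ia}$. The fields and scores in (1) are
$$\beta\,\xi_{ia}\cdot A_t=(Q\bar Y_t)_i/p_i+O(1/R),\qquad \gamma\,m_t\cdot m_u=\alpha\,Y_t^\top QY_u+O(1/R).$$
The errors are uniform in $C^1$ on bounded boxes. Use the coordinates $Y_i$ and $X_{ia}-X_{i1}$ for $a\ge2$. This change of coordinates and its inverse are bounded independently of $R$. The update is then within $O(1/R)$ of the population network with added coordinates reset to zero. Taking $R$ large completes the proof. ∎

## C Appendix. Construction of the simulating network.

By Lemma 6, it suffices to prove Theorem 4 for a population network. We use a small absolute constant $\eta$ and a large parameter $k$. Constants in $O(\eta)$ and $O(\eta^2)$ are absolute. Other constants may depend on $\eta,f,K,\delta$, but never on $k,L,\lambda$. Write $\sigma(h)=(1+\tanh h)/2$, acting componentwise.

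### C.1 The six patterns

Let
$$H=\begin{pmatrix}0&-6&12&-7&1\\2&1&1&-8&0\end{pmatrix},\qquad \theta=(-1,\tfrac12,\tfrac32,10,3),\qquad J=H^\top H+\tfrac14\mathrm{Id}.$$
There are six token types. Type $j$ has a pattern $x^j\in\{0,1\}^5$ and *reads* one or two other types. Its input $\iota_j$ is the mean of their patterns.

| $j$ | $x^j$ | reads | $H\iota_j$ | $H^\top H\iota_j-\theta$ |
|---|---|---|---|---|
| 0 | 00000 | 4, 5 | $(0,-1)$ | $(-1,-1.5,-2.5,-2,-3)$ |
| 1 | 10000 | 0 | $(0,0)$ | $(1,-0.5,-1.5,-10,-3)$ |
| 2 | 11000 | 0, 1 | $(0,1)$ | $(3,0.5,-0.5,-18,-3)$ |
| 3 | 11100 | 1 | $(0,2)$ | $(5,1.5,0.5,-26,-3)$ |
| 4 | 11010 | 2 | $(-6,3)$ | $(7,38.5,-70.5,8,-9)$ |
| 5 | 10101 | 3 | $(6,4)$ | $(9,-32.5,74.5,-84,3)$ |

The entries of $J\iota_j-\theta$ have modulus at least $1/4$, and are positive exactly where $x^j$ equals one. The six patterns form an affine basis of $\mathbb R^5$.

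At times $0,1,\dots,P$, the intended sequence of types is
$$0,\ 1,\ 2,\ \underbrace{3,\dots,3}_{L-1},\ 4,\ \underbrace{5,\dots,5}_{L-1},\ 0. \tag{9}$$
The $L-1$ tokens before time $0$ have type 5.

### C.2 The network

After a dilation and a translation, which change $\delta$ by a constant factor, assume $K\cup f(K)\subset(0,1)^d$. One-hidden-layer sigmoid networks are dense in $C^1$ on compact sets [16]. Apply this to $\sigma^{-1}\circ f\circ(\sigma\circ\sigma)^{-1}$. We obtain matrices $B_0,B_5$ and vectors $b_0,b_5$ such that
$$\tilde f(z)=\sigma\Big(\tfrac12B_0\,\sigma\big(B_5\,\sigma(\sigma(z))+b_5\big)+b_0\Big)$$
is within $\delta/2$ of $f$ in $C^1$ on $K$. Put $B_1=B_3=\mathrm{Id}$ and $b_1=b_3=0$.

A token is $X=(x,s,y)$, with $x\in\mathbb R^5$, $s\in\mathbb R$, and four groups $y=(y^0,y^1,y^3,y^5)$ of the corresponding sizes. Group $j$ will be active in tokens of type $j$. Order the groups cyclically as $0\to1\to3\to5\to0$, and write $j^-$ and $j^+$ for the neighbors of $j$.

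Let $\chi_j$ be the affine function that equals $0$ on the patterns read by type $j$ and $2$ on the other patterns. For $j\in\{0,1,3,5\}$, we have $\chi_j(\iota_j)=0$ and $\chi_j(\iota_{j'})\ge1$ for $j'\ne j$.

Let $q(X)=\ell(x)+s/2$, where $\ell$ is an affine function with bounded coefficients, chosen in C.3. With $\mu=1+2\max_j\|B_j\|_2$, define
$$\Pi(x,y)=\sum_j\Big[y^j\cdot(B_jy^{j^-}+b_j)+\tfrac\mu2|y^j|_2^2-k\,\chi_j(x)\,\mathbf 1\cdot y^j\Big],$$
$$U=s+\eta\big(\tfrac12x^\top Jx-\theta\cdot x\big)+\eta^2q^2+e^{-k}\Pi .$$
Without the $q^2$ term, the $x$ and $y$ blocks of the Hessian are at least $\eta/4$ and $e^{-k}$, and their coupling is $O(ke^{-k})$. They form a positive definite matrix for large $k$. The $q^2$ term is convex and supplies the $s$ direction, so the whole Hessian is positive definite.

Put $\kappa=\eta^2/\cosh^2 1$. Take as neuron outputs $\tanh1+\kappa s$, with weight $1$, and the entries of $2x-1$ and $2y-1$, with weights $\kappa e^{-k}/2$. The population network with potential $\kappa U$ is
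$$x_{t+1}=\sigma\big(e^k\nabla_xU(\bar X_t)\big),\qquad y_{t+1}=\sigma\big(\nabla_y\Pi(\bar X_t)\big),\qquad s_{t+1}=\Theta\big(q(\bar X_t)\big). \tag{10}$$
Here
$$\Theta(q)=\frac{\tanh(1+\eta^2q)-\tanh1}{\kappa}=q+O(\eta^2)$$
in $C^2$ on bounded sets.

For large $\alpha$, the intermediate value theorem gives $k\in[\kappa\alpha/2,\kappa\alpha]$ with $k=\kappa\alpha/\sum p_i$. By taking $C$ large in Theorem 4, we ensure that $k$ is as large as needed and that
$$\lambda L+\log L\le\eta k/4. \tag{11}$$
Apart from the contribution of $e^{-k}\Pi$, the scores are $kS(X_t,X_u)-\lambda(t-u)$, where
$$S(X,X')=s'+\eta\,(Jx-\theta)\cdot x'+2\eta^2q(X)q(X').$$

### C.3 Tuning the clock

For $r_1,r_2,r_3\in[-1,1]$, set
$$(q_0,\dots,q_5)=(0,\,-2,\,-3+r_1,\,-3,\,r_2+r_3,\,r_2-r_3).$$
Let $s_j$ be $\Theta$ of the mean of the $q_i$ over the types $i$ read by $j$. Thus
$$(s_0,\dots,s_5)=\big(\Theta(r_2),\,0,\,\Theta(-1),\,\Theta(-2),\,\Theta(-3+r_1),\,\Theta(-3)\big).$$
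Define $\ell$ by $\ell(x^j)=q_j-s_j/2$. The *nominal tokens* $X^j=(x^j,s_j,0)$ then satisfy $q(X^j)=q_j$.

**The two ties.** At time $1$, we require types 0 and 1 to have equal weight. At time $2L+1$, we require the same of type 4 and the $L-1$ copies of type 5 together. These conditions read
$$S(X^1,X^0)-S(X^1,X^1)=\frac\lambda k,\qquad S(X^5,X^4)-S(X^5,X^5)=\frac1k\log\sum_{\tau=1}^{L-1}e^{\lambda\tau}.$$
By (11), both right sides are $O(\eta)$.

The first left side is $\Theta(r_2)-\frac{21}4\eta-8\eta^2$, so the first equation determines $r_2=O(\eta)$. The second is $\Theta(-3+r_1)-\Theta(-3)$ plus an $O(\eta)$ term that does not depend on $r_1$. The second equation therefore determines $r_1=O(\eta)$, continuously in $r_3$. In particular,
$$(s_0,\dots,s_5)=(0,0,-1,-2,-3,-3)+O(\eta).$$

**Attention follows the table.** In each window of (9), the types to be read are exactly those whose $s$ is largest to leading order, with one exception. At times $2\le t\le L$, type 1 is to be read, but the type 0 token may still be present.

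At those times the query is $X^j$ with $j\in\{2,3\}$. Subtracting the first tie condition shows that the score of type 1 exceeds that of type 0 by
$$k\big[\eta\,(x^j-x^1)^\top J(x^1-x^0)+O(\eta^2)\big]\ge\eta k,$$
because $J_{21}=J_{31}=2$. All other gaps are at least $k(1-O(\eta))-\lambda L\ge\eta k$. By (11), unread tokens have total weight at most $e^{-\eta k/2}$.

**The ideal sequence.** Given $\hat X^0$ near $X^0$ in its $(x,s)$ coordinates, define $\hat X^1,\dots,\hat X^5$, and a new type 0 token $\hat X^6$, by simplifying (10) as follows:

- Average only the tokens that are read, using at the two ties the scores without $\Pi$.
- Set $x$ to its pattern and every inactive group to zero.
- Compute $s$ and the active group from (10).

The $s$ coordinate of $\hat X^6$ is a function $\Psi$ of the $(x,s)$ coordinates of $\hat X^0$. The tie conditions give $\Psi(x^0,s_0)=s_0$. A tie step has derivatives of order $i$ bounded by $O(k^i)$, and the other steps have bounded derivatives. Hence $D\Psi=O(k^2)$ and $D^2\Psi=O(k^4)$.

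**Cancelling the multiplier.** Let a dot denote the derivative with respect to the initial $s$, at the nominal point. Then $\dot q_j=\dot s_j/2$, and
$$\dot s_0=1,\qquad \dot s_1=\tfrac12,\qquad \dot s_3,\dot s_5=O(1).$$
At a tie, a weight changes at one quarter of the rate of the score difference. The first score difference has derivative $k(\frac12+O(\eta^2))$, and $q_0-q_1=2$. Therefore
$$\dot s_2=\tfrac k4\big(1+O(\eta^2)\big)+O(1),\qquad \dot s_4=\tfrac k8\big(1+O(\eta^2)\big)+O(1).$$
The second score difference has derivative $\frac{k^2}8(1+O(\eta^2))+O(k)$, and $q_4-q_5=2r_3$. Thus
$$\partial_s\Psi(x^0,s_0)=\frac{r_3k^2}{16}\big(1+O(\eta^2)\big)+O(k).$$
This is continuous in $r_3$ and has opposite signs at $r_3=\pm1$. We fix $r_3$ so that it vanishes.

### C.4 The ideal return map

Choose coordinates $(z,v)$ on the window at time $0$ as follows, using a separate entry of $v$ for each scalar coordinate.

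- In the newest token, $y^0=z$ and $s=s_0+k^{-5}v$. Every other coordinate equals its value in $X^0$ plus $k^{-8}v$.
- In each older token, $(x,s)=(x^5,s_5)+k^{-1}v$ and $y=kv$.

All estimates below are in $C^1$ with respect to $(z,v)\in K\times\{|v|\le1\}$.

The weights at the first and second ideal ties are $\frac12+O(k^{-4})$ and $\frac12+O(k^{-3})$. Since $\partial_s\Psi$ vanishes at the nominal point, the bounds on $D\Psi$ and $D^2\Psi$ give
$$\Psi-s_0=O(k^4k^{-10}+k^2k^{-8})=O(k^{-6}).$$
The $s$ coordinate of $\hat X^5$ is $s_5+O(k^{-5})$, and its $y$ coordinates are $O(1)$.

The field on group $j$ is
$$B_j\bar y^{j^-}+b_j+B_{j^+}^\top\bar y^{j^+}+\mu\bar y^j-k\chi_j(\bar x)\mathbf 1 .$$
When this group is active, groups $j$ and $j^+$ are inactive in the tokens being read, and $\chi_j$ vanishes on their patterns. The last three terms are therefore zero, except in the first step, where they are $O(k^{-7})$. In the last step, group 5 is read with weight $\frac12+O(k^{-3})$. Hence the group $y^0$ of $\hat X^6$ equals $\tilde f(z)+O(k^{-3})$.

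The ideal window at time $P$ consists of $L-1$ copies of $\hat X^5$ followed by $\hat X^6$. In the chosen coordinates, it equals
$$(\tilde f(z),0)+O(1/k). \tag{12}$$

### C.5 Comparison with the true dynamics

We claim that every token generated up to time $P$ is within $k^{O(1)}e^{-\eta k/2}$ of its ideal token. We argue by induction on time, and may assume that all tokens generated so far are within $k^{-10}$ of their ideal values.

All tokens in the window then have $C^1$ norm $O(k)$. The scores differ from their nominal values by $O(1)$, and their derivatives are $k^{O(1)}$. The unread tokens and the $\Pi$ terms in the scores therefore change $\bar X_t$ by at most $k^{O(1)}e^{-\eta k/2}$.

Let $\varepsilon$ be the largest error among the tokens being read. If these tokens have a single type, their average is within $k^{O(1)}\varepsilon$ of the ideal token of that type, regardless of the query. At a tie, the query is itself one of the tokens being read, so the weights are also within $k^{O(1)}\varepsilon$ of their ideal values. In both cases, the error in $\bar X_t$ is at most
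$$k^{O(1)}\big(\varepsilon+e^{-\eta k/2}\big).$$
The new $s$ and the new active group inherit a bound of this form.

The remaining neurons are saturated. Indeed, $\bar x_t=\iota_j+O(k^{-3})$, where $j$ is the type being generated. The field on $x$ is
$$e^k\big[\eta(J\bar x_t-\theta)+O(\eta^2)\big]+O(k).$$
By C.1, its entries have the required signs and modulus at least $\eta e^k/8$. The fields on inactive groups are at most $-k/2$. These outputs are thus within $O(e^{-k/2})$ of their ideal values, including first derivatives.

The longest chain of readings in one period is $0\to1\to2\to4\to0$, or equally $0\to1\to3\to5\to0$. The error bound is therefore iterated at most four times, whatever the value of $L$. For large $k$ this closes the induction.

Passing to the coordinates of C.4 multiplies errors by at most $k^8$. The true return map therefore satisfies (12), and is within $\delta$ of $(f(z),0)$ for large $k$. Lemma 6 completes the proof of Theorem 4. ∎

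## D Appendix. Proof of chaos.

Apply Theorem 4 to
$$K=\{z\in\mathbb C:\tfrac12\le|z|\le2\},\qquad f(z)=(z/|z|)^3,$$
with a small absolute $\delta$. The $P$-step map sends $\mathcal U=K\times\{|v|\le1\}$ into its interior. Generated tokens lie in the relative interior of $\mathcal Z$, so $\mathcal U$ contains a nonempty open set of prompts.

Write $z=re^{\mathrm i\phi}$. The derivative of the $P$-step map is within $O(\delta)$ of $(\dot\phi,\dot r,\dot v)\mapsto(3\dot\phi,0,0)$. It preserves the cone $\max(|\dot r|,|\dot v|)\le|\dot\phi|$, and within this cone it multiplies $\dot\phi$ by a factor in $[2,4]$. Every trajectory starting in $\mathcal U$ therefore has largest Lyapunov exponent at least $(\log2)/P$.

For the entropy, take $2^n$ points spaced by $2^{-n}$ along an arc of the circle $r=1$, $v=0$. This circle is tangent to the cone, so the lifted angular distance between any two of the points is multiplied by a factor in $[2,4]$ in each period. Within $n$ periods it takes a value in $[\frac12,2]$. The $2^n$ orbits are therefore separated at a scale independent of $n$, and the $P$-step map has entropy at least $\log2$ on $\mathcal U$.

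It has the same entropy on its image, which is a compact forward-invariant subset of $\mathcal Z^L$. Dividing by $P$ proves Corollary 5. ∎
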